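# Sharp sparsity bounds and exponentially many supports for the $l_1$ projection model of Z-matrix LCPs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $l_1$ regularization projection model of Shang and Nie approaches least $l_1$-norm solutions of a linear complementarity problem (LCP) as its parameter $\lambda$ tends to zero. We study the model at positive $\lambda$ for solvable LCPs with a Z-matrix $M=m(I-N)$ of order $n$, where $m>0$ and $N\ge0$ has row and column sums at most $\rho$. Let $k$ be the number of nonzero entries of a sparsest solution. For symmetric $M$ and $\rho\le1$, every minimizer has at most $\max\{1,3-1/\rho\}k$ nonzero entries. This factor is optimal, and no finite factor exists for $\rho>1$. For $\rho\le1/2$, the path of minimizers is monotone and has at most $2k$ breakpoints. For every $\rho>1/2$ and all large $n$, the path can have $2^{3n/4-3}$ or more different supports, even with $M$ symmetric positive definite. If $x\ge0$ is imposed and $\rho=1/2+\delta$ with $0<\delta\le1/3$, the worst-case number of supports for symmetric $M$ lies between $2^{\lfloor\delta^2n/3\rfloor}$ and $(n+1)\exp(C\delta^2\log(1/\delta)n)$, for an absolute constant $C$.

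**MSC:** 90C33; 90C31; 90C26

**Keywords:** linear complementarity problems; sparsest solutions; $l_1$ regularized minimization; Z-matrices; regularization path

## 1 Introduction

For $M\in R^{n\times n}$ and $q\in R^n$, the linear complementarity problem LCP$(q,M)$ asks for $x\in R^n$ with
$$x\ge0,\qquad w:=Mx+q\ge0,\qquad x^Tw=0. \tag{1}$$
We abbreviate such conditions to $0\le x\perp w\ge0$. We assume that (1) is solvable, fix a solution $x^*$ with the fewest nonzero entries, and put $k=\|x^*\|_0$.

To compute such a solution, Shang and Nie [1] introduced the $l_1$ regularization projection model. After its auxiliary variable $z=[x-w]_+$ is eliminated, the model reads
$$\min_{x\in R^n}\ f_\lambda(x):=\|\min(x,Mx+q)\|^2+\lambda\|x\|_1 . \tag{2}$$
They proved that its solutions accumulate only at least $l_1$-norm solutions of (1) as $\lambda\to0$ [1, Theorem 2.1]. They also proposed a shrinkage-thresholding projection (STP) algorithm with continuation in $\lambda$. Since its iterates are nonnegative, we consider the restricted model as well:
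$$\min_{x\ge0}\ f_\lambda(x). \tag{3}$$

Later work used other penalties and algorithms [2–5]. Shang, Zhang and Xiu [2] proved that the sparsest solution is unique when $M$ is a Z-matrix, that is, when its off-diagonal entries are nonpositive. For an $l_p$ model with $0<p<1$, they also bounded the nonzero entries from below and studied the choice of the parameter. Chen and Xiang [6] showed that least $l_p$-norm solutions of (1), with $0<p<1$, have at most $\operatorname{rank}M$ nonzero entries. These results leave two questions about (2). How sparse are its solutions at a given $\lambda$, compared with $x^*$? How many supports occur as $\lambda$ decreases?

Both questions have been studied for the Lasso. Support recovery is governed by the irrepresentable condition [7], and the support size can be bounded through ratios of eigenvalues [8]. The positive cone condition gives monotone paths [9], whereas the ill-conditioned examples of Mairal and Yu [10] have $(3^n+1)/2$ segments. Exponential paths for parametric LCPs go back to Murty [11] and, in the symmetric case, Fathi [12]. Their matrices have positive off-diagonal entries. For a positive definite Z-matrix, least element theory [13] shows that the solution of LCP$(q+\theta e,M)$ is monotone in $\theta$, where $e$ is the vector of ones. One might therefore expect the path of (2) to be simple for such matrices too.

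In this paper, we locate the point where this expectation fails. For $\rho>0$, let
$$\mathcal Z(\rho)=\{m(I-N):\ m>0,\ N\ge0,\ Ne\le\rho e,\ N^Te\le\rho e\},$$
with entrywise inequalities. Every Z-matrix belongs to some $\mathcal Z(\rho)$. For $\rho<1$ these matrices are positive definite, because $\|N\|_2\le\rho$. The symmetric members of $\mathcal Z(1)$ are the symmetric Z-matrices with $Me\ge0$. They include all graph Laplacians, and in particular the matrix $I-ee^T/n$ of Test 1 in [1]. For symmetric $M\in\mathcal Z(\rho)$, our results on the solutions $x_\lambda$ of (2) are as follows.

| Range | Supremum of $\lVert x_\lambda\rVert_0/k$ | Number of supports as $\lambda$ varies |
|---|---|---|
| $\rho\le1/2$ | $1$ | at most $k+1$ |
| $1/2<\rho\le1$ | $3-1/\rho$ | can be at least $2^{3n/4-3}$ for large $n$ |
| $\rho>1$ | $\infty$ | can be at least $2^{3n/4-3}$ for large $n$ |

The sparsity bound holds for every $\lambda$, and at $\rho=1$ it covers singular matrices. The threshold $1/2$ for the number of supports is also sharp for (3). To our knowledge, neither the sparsity factor nor this threshold was known.

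Section 2 determines the sparsity factor. Section 3 gives upper bounds on the number of supports. Section 4 constructs the exponential examples, and Section 5 concludes.

## 2 The sparsity of the $l_1$ regularized approximation

In this section, we reduce (2) to a convex problem and use its multipliers to count nonzero entries. From now on, $\theta=\lambda/2$. Part (ii) below uses the standard argument of least element theory [13].

**Lemma 2.1** *Let $M$ be a Z-matrix and $\lambda>0$.*

(i) *A vector $x$ solves (2) if and only if there are $y,s\in R^n$ with*
$$0\le y\perp w+y+s\ge0,\qquad 0\le s\perp x+y+s\ge0,\qquad M^Ty+s\in\theta\,\partial\|x\|_1. \tag{4}$$
*It solves (3) if and only if*
$$0\le x\perp\theta e-M^Ty\ge0,\qquad\text{where } y=[-w]_+. \tag{5}$$

(ii) *Every solution of (2) or (3) satisfies $x\le x^*$.*

(iii) *If $M$ is positive definite, each of (2) and (3) has exactly one solution.*

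*Proof* (i) The function $g(x)=\|\min(x,w,0)\|^2+\lambda\|x\|_1$ is convex and coercive, and $g\le f_\lambda$. Let $x$ minimize $g$ over $R^n$ or over $R^n_+$. Suppose that $x_i>0$ and $w_i>0$. A small decrease of $x_i$ keeps both positive, decreases no $w_j$ with $j\ne i$, and reduces $\|x\|_1$. This contradicts minimality.

Hence $\min(x,w)\le0$ and $g(x)=f_\lambda(x)$. It follows that $g$ and $f_\lambda$ have the same minimizers on either domain. Minimizing $g/2$ is equivalent to
$$\min_{x,u}\ \tfrac12\|u\|^2+\theta\|x\|_1\quad\text{s.t.}\quad w+u\ge0,\quad x+u\ge0. \tag{6}$$
Its optimality conditions are (4), with $u=y+s$. On $R^n_+$ we have $g(x)=\|[-w]_+\|^2+\lambda e^Tx$, which gives (5).

(ii) Put $x'=\min(x,x^*)$ and $w'=Mx'+q$. If $x_i\le x_i^*$, then $x_i'=x_i$ and $w_i'\ge w_i$. Otherwise $x_i'=x_i^*\ge0$ and $w_i'\ge(Mx^*+q)_i\ge0$. Thus $g(x')<g(x)$ unless $x'=x$.

(iii) By strict convexity in $u$, all solutions of (6) on a given domain have the same $u$, and $u=-\min(x,w)$. So $x+u$ solves LCP$(q+u-Mu,M)$. An LCP with a positive definite matrix has exactly one solution [13]. □

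**Theorem 2.1** *Let $x$ solve (2) for some $\lambda>0$.*

(i) *If $M$ is a Z-matrix with $Me\ge0$, then $\|x\|_0\le2k$.*

(ii) *If $M\in\mathcal Z(\rho)$ is symmetric and $\rho\le1$, then $\|x\|_0\le\max\{1,3-1/\rho\}\,k$.*

*Proof* Let $S$ be the support of $x^*$, and let $T=\{j\notin S:x_j<0\}$. By Lemma 2.1(ii), $\|x\|_0\le k+|T|$.

Take $y,s$ from (4). If $j\notin S\cup T$, then $x_j=0$, and $x\le x^*$ gives $w_j\ge(Mx^*+q)_j\ge0$. This forces $y_j=0$. Consequently,
$$M^Ty\le\theta\ \text{ on }S,\qquad M^Ty\le-\theta\ \text{ on }T,\qquad M^Ty\le0\ \text{ elsewhere}. \tag{7}$$

(i) Summing (7) gives $0\le y^TMe\le\theta(k-|T|)$.

(ii) It suffices to treat $1/2<\rho\le1$, since the other cases follow by letting $\rho\downarrow1/2$. Put $\varphi=2-1/\rho$, $z=my/\theta$ and $D_i=\sum_jN_{ij}(z_i-z_j)$. Since $((I-N)z)_i\ge(1-\rho)z_i+D_i$, (7) yields
$$D_i\le1-(1-\rho)z_i\ \text{ on }S,\qquad D_i\le-1\ \text{ on }T,\qquad D_i\le0\ \text{ elsewhere}.$$
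Define
$$G(t)=\Big[2-\frac{1-(1-\rho)t}{\varphi}\Big]_+ .$$
This function is convex and nondecreasing, with $G(1/\rho)=1$ and $G(t)(1-(1-\rho)t)\le\varphi$. Therefore
$$\sum_iG(z_i)D_i\le\varphi k-\sum_{j\in T}G(z_j). \tag{8}$$

By the symmetry of $N$, the left side of (8) equals
$$\sum_j\sum_iN_{ij}\,\psi_j([z_i-z_j]_+),\qquad\text{where }\psi_j(d)=d\,\big(G(z_j+d)-G(z_j)\big).$$
On $R_+$, each $\psi_j$ is a product of two nonnegative, nondecreasing convex functions. So it has these three properties, and $\psi_j(0)=0$.

For $j\in T$, we have $\sum_iN_{ij}[z_i-z_j]_+\ge-D_j\ge1$. Apply Jensen's inequality with the weights $N_{ij}/\rho$, placing any remaining weight at $0$. This gives
$$\sum_iN_{ij}\psi_j([z_i-z_j]_+)\ge\rho\,\psi_j(1/\rho)=G(z_j+1/\rho)-G(z_j)\ge1-G(z_j).$$
Summing over $j\in T$ and comparing with (8), we obtain $|T|\le\varphi k$. □

The next theorem shows that the factor in (ii) is optimal and that the condition $\rho\le1$ cannot be relaxed.

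**Theorem 2.2** *Let $k,l$ be positive integers. Suppose that either $1/2<\rho\le1$ and $l/k<2-1/\rho$, or $\rho>1$ and $k=1$. Then there are a symmetric positive definite $M\in\mathcal Z(\rho)$ of order $k+l$ and a vector $q$ such that $\|x^*\|_0=k$, while the solution of (2) has no zero entry for all sufficiently small $\lambda>0$.*

*Proof* In the first case, take $b=\rho$ and any $a$ with $1-\rho+\rho l/k<a<\rho$. In the second, take $b=\min\{\rho-1,1/3\}/l$ and $a=b/2$. In both cases $b^2l/k<a<b\le1$. Let
$$M=\begin{pmatrix}I_k-\frac{1-a}{k}ee^T&-\frac bk ee^T\\[2pt]-\frac bk ee^T&I_l\end{pmatrix}.$$
The matrix $I-M$ is nonnegative, and its row sums $1-a+bl/k$ and $b$ are at most $\rho$. The Schur complement of $I_l$ has least eigenvalue $a-b^2l/k>0$, so $M$ is positive definite.

Choose $q$ so that $x^*=(e,0)$ has $Mx^*+q=(0,e)$. Put $c=b/a-1>0$ and
$$y=\Big(\frac\theta a e,\,0\Big),\qquad s=(0,\,\theta ce),\qquad x=\Big(\Big(1-\frac{\theta}{a^2}-\frac{\theta bcl}{ak}\Big)e,\ -\theta ce\Big).$$
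Then $My+s=\theta(e,-e)$. The first block of $w$ is $-\theta e/a$, and the second is $e+O(\theta)$. Hence (4) holds for small $\theta$, and Lemma 2.1(iii) finishes the proof. □

## 3 Solution representation and monotonicity

In this section, we compare the solutions of (3) at two parameter values. The solutions of (5) are unchanged when $(M,q,\theta)$ is replaced by $(M/m,q/m,\theta/m^2)$. For (3), we may therefore take $M=I-N$. Put
$$a=Nx-q,\qquad b=\theta e+N^Ty>0.$$
Then (5) says that $y=[a-x]_+\le b$, with equality wherever $x_i>0$. Hence, componentwise,
$$x=[a-b]_+,\qquad y=\operatorname{median}(0,a,b). \tag{9}$$

Given $\theta_1>\theta_2>0$, let $\xi=(x(\theta_2)-x(\theta_1))/(\theta_1-\theta_2)$. Define $\eta,\alpha,\beta$ from $y,a,b$ in the same way. Then $\alpha=N\xi$ and $\beta=N^T\eta-e$, and (9) gives
$$\xi_i\in\operatorname{conv}\{0,\alpha_i-\beta_i\},\qquad \eta_i\in\operatorname{conv}\{0,\alpha_i,\beta_i\}. \tag{10}$$

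**Lemma 3.1** *Let $M=I-N$, where $N\ge0$ has row and column sums at most $\rho\le0.55$. Put $X=(1-\rho)^{-2}$ and $\chi=[2\rho-1]_+/(1-\rho)^3$. Then, for all $i$,*
$$-\chi\le\xi_i\le X,\qquad -(1-\rho)X\le\eta_i\le\rho X.$$

*Proof* Let $X_\pm=\max_i[\pm\xi_i]_+$ and $Y_\pm=\max_i[\pm\eta_i]_+$. From (10),
$$(1-\rho)X_+\le1+\rho Y_-,\qquad(1-\rho)X_-\le[\rho Y_+-1]_+,$$
$$Y_+\le\max\{\rho X_+,\ \rho Y_+-1\},\qquad Y_-\le\max\{\rho X_-,\ 1+\rho Y_-\}.$$
The third inequality implies $Y_+\le\rho X_+$. Together with the first two, it gives
$$\rho X_-\le\frac{\rho^3}{(1-\rho)^2}(1+\rho Y_-)\le1+\rho Y_-.$$
The fourth now yields $Y_-\le1/(1-\rho)$. We obtain in turn $X_+\le X$, $Y_+\le\rho X$ and $X_-\le[\rho^2X-1]_+/(1-\rho)=\chi$. □

**Theorem 3.1** *Let $M=m(I-N)$, where $m>0$ and $N\ge0$ has row and column sums at most $\rho\le1/2$. Then (2) and (3) have the same solution $x_\lambda$. It is componentwise nonincreasing in $\lambda$, and*
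$$0\le x^*-x_\lambda\le\frac{\lambda}{2m^2(1-\rho)^2}\,e. \tag{11}$$
*The path $\lambda\mapsto x_\lambda$ is continuous and piecewise affine, with at most $2k$ breakpoints and at most $k+1$ supports.*

*Proof* In (4) we have $M^Ty\le\theta e$, so $my\le\theta e/(1-\rho)$. Hence $mN^Ty\le\theta e$ and
$$(M^Ty+s)_j\ge my_j+s_j-\theta.$$
If $x_j<0$, the left side equals $-\theta$, while $y_j+s_j\ge-x_j>0$. This is impossible. So the solution of (2) is nonnegative and solves (3).

Now rescale to $m=1$. Lemma 3.1 with $\chi=0$ shows that the path is monotone and Lipschitz. Since $f_\lambda(x_\lambda)\le\lambda\|x^*\|_1$, its limit at $\lambda=0$ solves (1) and therefore equals $x^*$. Letting $\theta_2\to0$ in the lemma gives (11).

The sets $\{i:x_i>0\}$ and $\{i:a_i>0\}$ can only grow as $\theta$ decreases. Both lie in the support of $x^*$, because $x\le x^*$ and $a\le Nx^*-q\le x^*$. Thus there are at most $k+1$ supports, and $(0,\infty)$ splits into at most $2k+1$ intervals on which both sets are constant. With the two sets fixed, (9) is a system of linear equations and inequalities in $(\theta,x,y)$. Its solution set is convex, so by uniqueness $x$ is affine on each interval. □

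In particular, $x_\lambda$ has exactly the support of $x^*$ once the bound in (11) is below the smallest positive entry of $x^*$. Just above $\rho=1/2$, the path of (3) still has few decreasing coordinates.

**Theorem 3.2** *There is an absolute constant $C$ with the following property. If $0<\delta\le1/3$ and $M\in\mathcal Z(1/2+\delta)$ is symmetric, then the solutions of (3) have at most $(n+1)\exp(C\delta^2\log(1/\delta)n)$ different supports as $\lambda$ varies.*

*Proof* The trivial bound $2^n$ suffices for $\delta>10^{-3}$, so let $\delta\le10^{-3}$ and $\rho=1/2+\delta$. In Lemma 3.1 we then have $4\le X\le4.02$ and $16\delta\le\chi\le17\delta$. Fix $\theta_1>\theta_2$. The vectors
$$f=Xe-\xi,\qquad g=\rho Xe-\eta,\qquad h=\eta+(1-\rho)Xe$$
are nonnegative. Define
$$L=\{i:\xi_i<0\},\qquad V=\{i:g_i\le5\chi\},\qquad U=\{i:f_i\le25\chi\},$$
and write $N(i,A)=\sum_{j\in A}N_{ij}$. Note that $f\ge4$ on $L$ and $h\ge2$ on $V$.

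Let $i\in L$. By (10), $\beta_i>\alpha_i\ge-\rho\chi$, so $(N\eta)_i\ge1-\rho\chi$. Since $\eta\le\rho Xe$, row $i$ of $N$ has sum at least $2/5$. Also,
$$(Ng)_i\le\rho^2X-1+\rho\chi=\chi.$$
Markov's inequality gives $N(i,V)\ge1/5$.

Let $i\in V$. Then $\eta_i\ge1.9>\max\{0,\beta_i\}$, because $\beta_i\le\rho^2X-1\le\chi$. So (10) gives $\alpha_i\ge\eta_i\ge\rho X-5\chi$. Since $\xi\le Xe$, row $i$ has sum at least $2/5$, and $(Nf)_i\le5\chi$. Hence $N(i,L)\le5\chi/4$ and $N(i,U)\ge1/5$.

Let $i\in U$. Then $\xi_i>0$, so
$$\xi_i\le\alpha_i-\beta_i\le\rho X+1+\rho(1-\rho)X-(Nh)_i=X-(Nh)_i.$$
Hence $(Nh)_i\le25\chi$ and $N(i,V)\le25\chi/2$.

By symmetry, we may sum each of the blocks $N_{LV}$ and $N_{VU}$ in two ways. This gives
$$\frac{|L|}5\le\frac{5\chi}4|V|,\qquad\frac{|V|}5\le\frac{25\chi}2n,$$
and so $|L|\le400\chi^2n$.

Every index that is in the support at $\theta_1$ but not at $\theta_2$ belongs to $L$. Thus any two supports of the same size differ in at most $\nu n$ places, where $\nu=800\chi^2<1$. The number of supports is therefore at most
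$$(n+1)\sum_{j\le\nu n}\binom nj\le(n+1)\exp\big(\nu n(1+\log(1/\nu))\big),$$
which has the stated form. □

## 4 Examples with exponentially many supports

In this section, we show that the threshold $1/2$ is sharp for both models. We embed a rescaled, symmetric form of Murty's triangular example [11]. Two obstacles must be removed: its matrix has positive off-diagonal entries, and a decrease of $\lambda$ pushes all coordinates upward. In each construction, additional coordinates almost cancel the push and add a positive rank-one term to the effective matrix.

Fix $\ell\ge1$. For $0<\varepsilon<1$, define $v,c\in R^\ell$ by
$$v_j=1-\varepsilon^j,\qquad c_j=2^{-j}\varepsilon^{j+1}.$$
All limits below are taken as $\varepsilon\to0$ with the dimensions fixed.

**Lemma 4.1** *Let $H=H(\varepsilon)\in R^{\ell\times\ell}$ satisfy $H_{ij}=2\varepsilon^{|i-j|}$ for $i\ne j$, and $H_{jj}\to1$. For every $J\subseteq\{1,\dots,\ell\}$ there is $t\in(0,1)$ such that, for all small $\varepsilon$, the system*
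$$0\le\xi\perp\sigma:=H\xi+c-\varepsilon t(e-v)\ge0 \tag{12}$$
*has a solution with support $J$. These solutions satisfy $\xi\to0$ and $\sigma\to0$.*

*Proof* Let $D=\operatorname{diag}(\varepsilon^{j+1})$ and $\xi=Du$. Then (12) becomes LCP$(\bar q,D^{-1}HD)$, where $\bar q_j=2^{-j}-t$. The matrix $D^{-1}HD$ tends to the lower triangular matrix $\Lambda$ with ones on the diagonal and twos below it.

Put $T_\ell=2^{-\ell-1}$. For $j=\ell,\dots,1$, put $T_{j-1}=2^{1-j}-T_j$ if $j\in J$, and $T_{j-1}=T_j$ otherwise. Then $0<T_j<2^{-j}$ for all $j$. Moreover, $T_{j-1}>2^{-j}$ for $j\in J$, and $T_{j-1}<2^{-j}$ for $j\notin J$.

Take $t=T_0$ and $u_j=[T_{j-1}-2^{-j}]_+$. Then $T_j=T_{j-1}-2u_j$, and so
$$(\Lambda u+\bar q)_j=u_j+2^{-j}-T_{j-1}=[2^{-j}-T_{j-1}]_+.$$
Thus $u$ is a strictly complementary solution of LCP$(\bar q,\Lambda)$ with support $J$. Since $\Lambda_{JJ}$ is nonsingular, such a solution persists and varies continuously under small changes of the matrix. □

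In both constructions we take $t,\xi,\sigma$ from Lemma 4.1 and put $\Delta=-\varepsilon t$ and $\theta=1+\Delta$. The definition of $\sigma$ then reads
$$e-c-H\xi+\Delta v=\theta e-\sigma. \tag{13}$$
For small $\varepsilon$, this vector belongs to $\theta\,\partial\|\xi\|_1$. There are finitely many sets $J$, so one $\varepsilon$ serves for all of them.

**Theorem 4.1** *Let $1/2<\rho<1$, and let $n=4K+1$ with an integer $K\ge1/(4\rho-2)$. There are a symmetric positive definite $M\in\mathcal Z(\rho)$ of order $n$ and a vector $q$ such that the solutions of (2) have at least $2^{3K}$ different supports as $\lambda$ varies.*

*Proof* *The matrix.* Let $\ell=3K$ and $\kappa=\rho/(4K)$, so that $1/2+\kappa<\rho$. Give $H$ the off-diagonal entries of Lemma 4.1, and choose its diagonal so that
$$Hv=\Big(\frac14+\frac{\|v\|^2}{4K}\Big)v.$$
Then $H_{jj}\to1$, as the lemma requires. For small $\varepsilon$, define
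$$P=\Big(H-\frac{vv^T}{4K}\Big)^{1/2},\qquad B=\begin{pmatrix}P&0\\0&I_K-\frac{ee^T}{2K}\end{pmatrix},\qquad \bar v=\begin{pmatrix}v\\e\end{pmatrix},\qquad M=\begin{pmatrix}B&-\kappa\bar v\\-\kappa\bar v^T&1\end{pmatrix}.$$
Here $P$ is the positive definite square root, and $P\to I-ee^T/(6K)$. Hence $I-M\ge0$ for small $\varepsilon$. Its first $4K$ row sums tend to $1/2+\kappa$, and its last is below $4K\kappa=\rho$. Thus $M\in\mathcal Z(\rho)$. The choice of the diagonal of $H$ gives $P^2v=v/4$, and therefore $B\bar v=\bar v/2$.

*The vector $q$.* Let $Y=\rho-1/2$ and
$$\bar y=B^{-1}\big(e-(c,0)+\kappa Y\bar v\big),\qquad \zeta_0=1-\kappa\bar v^T\bar y.$$
Then $\bar y\to2(1+\kappa Y)e$ and $\zeta_0\to-2Y(1+\rho\kappa)$. Let $x^0=(0,e,\zeta_0)$, with blocks of sizes $3K$, $K$ and $1$. Define $q$ by $Mx^0+q=(-\bar y,\zeta_0)$. Neither $M$ nor $q$ depends on $J$.

*The solutions.* Given $J$, put
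$$d=\Big(\xi,\,-\frac{v^T\xi}{K}e\Big)\in R^{4K},\qquad \zeta=\frac{\Delta}{1+\kappa^2\|\bar v\|^2},\qquad \tau=\frac\zeta2-\frac1\kappa\Big(\Delta-\frac{v^T\xi}{4K}\Big).$$
All three tend to zero, and $\bar v^Td=0$. Define
$$x=x^0+(d,\zeta),\qquad y=(\bar y-Bd+\kappa\zeta\bar v,\ Y+\tau),\qquad s=(0,\,-x_n-y_n).$$
For small $\varepsilon$ we have $y>0$, $s_n>0$ and $x_n<0$, and the middle block of $x$ is positive. Direct multiplication gives $w_i=-y_i$ for $i<n$, and $w_n=x_n$. So the two complementarity conditions in (4) hold.

The first $4K$ entries of $My+s$ are
$$e-(c,0)-B^2d+\Big(\Delta-\frac{v^T\xi}{4K}\Big)\bar v=(e-c-H\xi+\Delta v,\ \theta e)=(\theta e-\sigma,\ \theta e),$$
by (13). Since $\bar v^TBd=0$, the last entry is
$$-\kappa\bar v^T\bar y-\kappa^2\|\bar v\|^2\zeta-\zeta_0-\zeta=-\theta.$$
Hence (4) holds, and $x$ is the unique solution of (2) at $\lambda=2\theta$. Its support meets the first block in $J$, which was arbitrary. □

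Appending decoupled coordinates with $M_{ii}=q_i=1$ gives at least $2^{3n/4-3}$ supports for every large $n$. The classes $\mathcal Z(\rho)$ increase with $\rho$, so this bound also holds for $\rho\ge1$. The condition number of $M$ is at most $(1+\rho)/(1-\rho)$, which tends to $3$ as $\rho\downarrow1/2$.

The example above uses one negative coordinate. The next one uses none, and shows that the factor $\delta^2$ in Theorem 3.2 is optimal.

**Theorem 4.2** *Let $0<\delta\le1/3$ and $n\ge1$. There are a symmetric positive definite $M\in\mathcal Z(1/2+\delta)$ of order $n$ and a vector $q$ for which (2) has nonnegative solutions with at least $2^{\lfloor\delta^2n/3\rfloor}$ different supports as $\lambda$ varies. These vectors also solve (3).*

*Proof* Let $p=\lceil1/\delta\rceil$ and $\ell=\lfloor\delta^2n/3\rfloor$. We may assume $\ell\ge1$. Since $1+p+p^2\le3/\delta^2$, it suffices to construct an example of order $(1+p+p^2)\ell$ and append decoupled coordinates.

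Take $H$ as in Lemma 4.1 with unit diagonal. Put
$$\omega=\frac{p+1}{2p},\qquad\mu=\frac{\omega}{2p},\qquad P=\Big(H-\frac{\mu}{\ell}vv^T\Big)^{1/2}.$$
With blocks of sizes $\ell$, $p\ell$ and $p^2\ell$, define
$$M=\begin{pmatrix}P&-\frac{\omega}{p\ell}ve^T&0\\[2pt]-\frac{\omega}{p\ell}ev^T&I&-\frac{1}{2p^2\ell}ee^T\\[2pt]0&-\frac1{2p^2\ell}ee^T&I-\frac1{2p^2\ell}ee^T\end{pmatrix}.$$
Since $I-P\to(1-\sqrt{1-\mu})ee^T/\ell$, the matrix $N=I-M$ is nonnegative for small $\varepsilon$. Its row sums tend to
$$\omega+1-\sqrt{1-\mu},\qquad\frac12+\frac\omega p,\qquad\frac12+\frac1{2p}.$$
Each is below $1/2+1/p$, so $M\in\mathcal Z(1/2+\delta)$.

Let $x^0=(0,0,e)$, $y^0=M^{-1}(e-c,0,e)$ and $q=-y^0-Mx^0$. Because $M^{-1}\ge I+N$ entrywise, $y^0\ge(e-c,e/2,e)$.

Given $J$, put $\bar\xi=v^T\xi/\ell$, $r=(\mu\bar\xi-\Delta)/\omega$ and $z=r-\omega\bar\xi/p$. These numbers tend to zero. Define
$$x=x^0+(\xi,\,0,\,2ze),\qquad y=-(Mx+q)=y^0+(-P\xi,\,re,\,-ze).$$
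For small $\varepsilon$, we have $x\ge0$ and $y>0$, and the last block of $x$ is positive.

By (13), the first block of $My$ is
$$e-c-P^2\xi-\omega rv=\theta e-\sigma.$$
The second block tends to zero. The third is
$$\Big(1-\frac r{2p}-\frac z2\Big)e=(1-\omega r+\mu\bar\xi)e=\theta e.$$
Hence (4) holds with $s=0$. So $x$ solves (2), and being nonnegative it solves (3). Its support meets the first block in $J$. □

**Remark** By Lemma 2.1(ii), the surplus entries counted in Theorem 2.1 are negative, and solutions of (3) never have more than $k$ nonzero entries for a Z-matrix. Imposing $x\ge0$ therefore restores sparsity, but by Theorem 4.2 it does not move the threshold for exponentially many supports. An affine segment carries at most $n+1$ supports, so in both examples an exact piecewise affine description of the path needs exponentially many segments.

## 5 Conclusions

We have strengthened the limit theorem of [1], for classes of Z-matrices, to statements that hold at every $\lambda$, and we have shown where these statements stop. For symmetric $M\in\mathcal Z(\rho)$, the optimal sparsity factor is $\max\{1,3-1/\rho\}$ up to $\rho=1$ and is infinite beyond. The worst-case number of supports changes from linear to exponential at $\rho=1/2$. For (2), its exponential rate in base $2$ jumps to at least $3/4$. For (3) with symmetric $M$, the rate grows like $(\rho-1/2)^2$, up to a logarithmic factor.

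The lower bounds concern exact minimizers, whose nonzero entries can be very small. They do not bound the cost of approximate path following or the number of STP iterations. The exact exponential rates remain open.
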